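\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\P{{\mathrm P}}
\def\Q{{\mathrm Q}}
\def\E{{\mathrm E}}
\def\cX{{\mathcal X}}
\def\cM{{\mathcal M}}
\def\ind{{\mathbf 1}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1. #2}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE Sharp limits on refitting in the bootstrap for\\ double/debiased machine learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

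\begin{abstract}
The bootstrap is known to be consistent for double/debiased machine learning (DML) when the fitted nuisance functions are held fixed. We determine how much can be gained by refitting them. The nuisances are two binary regressions, bounded away from zero and one. Their black-box learners have $L^2$ errors of order $m^{-a}$ and $m^{-b}$ at every training size $m$ and under every covariate distribution, where $0\le b\le a<1/2$ and $a>0$. A procedure with $n$ observations may run the learners $B\ge4$ times, adaptively, on real or synthetic samples of size up to $N\ge n$. For the expected conditional covariance and for the mean of a potential outcome, the minimax risk over all such distributions and learners is of order
\[
n^{-1/2}+n^{-b}N_*^{-a},\qquad
N_*=n\vee\min\Big\{N,\ (\log B)^{\frac1{1-2a}},\ n^{\frac{1-2b}{1-2a}}\Big\},
\]
with an additional term $n^{-1/2}\log n$ when $b<a=1/4$. Thus no scheme with $\exp\{O(n^{1-2a})\}$ refits, or with resamples of size $O(n)$, improves the worst-case rate of DML. The lower bound persists for learners that obey an oracle inequality with any fixed leading constant above one. A predictive bootstrap attains the rate at every budget. Its exchangeably weighted version is consistent when $b>0$ and $n^{-b}N_*^{-a}=o(n^{-1/2})$.
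\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) \citep{chernozhukov2018} evaluates an orthogonal score at cross-fitted estimates of the nuisance functions. If two nuisances are learned at rates $n^{-a}$ and $n^{-b}$, a doubly robust score leaves a bias of order $n^{-a-b}$, and root-$n$ inference follows when $a+b>1/2$. \citet{linhan2026} proved that, under the usual DML conditions, the exchangeably weighted bootstrap of \citet{praestgaard1993} is consistent. Their bootstrap reweights the scores and never runs a learner again.

Many bootstrap procedures do run the learners again \citep{cai2020,tang2024,xu2026}. One reason is the hope that refitting will reveal the nuisance error, and so deliver valid inference when $a+b<1/2$. This can happen for particular first steps, such as kernel estimators \citep{cattaneo2018}. Refitting on perturbed responses has been proposed with related aims \citep{wainwright2025,zheng2025}. This raises a general question. If only the convergence rates of the learners are known, what can be gained by rerunning them, and how many runs does it take?

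The structure-agnostic lower bounds of \citet{balakrishnan2023} and \citet{jin2024} do not settle this. They show that the product rate cannot be improved when the statistician is handed two \emph{fitted functions}. A statistician who can refit holds two \emph{algorithms}, and can probe them with any data, including synthetic samples much larger than the real one.

We answer the question for two canonical targets, the expected conditional covariance and the mean of a potential outcome. The responses are binary, overlap holds, and each learner is assumed to attain its rate at every sample size and under every covariate distribution. Let $a\ge b$, and allow $B$ adaptive fits, each on at most $N$ observations. Apart from a logarithmic term at $b<a=1/4$, which we also determine, the minimax risk is of order
\begin{equation}\label{eq:Nstar}
n^{-1/2}+n^{-b}N_*^{-a},\qquad\text{where}\qquad
N_*:=n\vee\min\Big\{N,\ (\log B)^{\frac1{1-2a}},\ n^{\frac{1-2b}{1-2a}}\Big\}.
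\end{equation}
So the best possible use of refitting is worth as much as training the faster learner on $N_*$ real observations. This has three consequences.

First, polynomially many refits do not change the worst-case rate, and neither do unlimited refits on resamples of size $O(n)$. This covers iterated, wild, smoothed and generative bootstraps alike. When $a+b<1/2$, none of them yields uniformly valid intervals of length $O(n^{-1/2})$ within these budgets. Second, the barrier is a matter of budget, and its height is explicit. If $a+b<1/2$ and $a>1/4$, then root-$n$ estimation is possible exactly when
\[
\log B\gtrsim n^{(1-2a)(1-2b)/(2a)}\qquad\text{and}\qquad N\gtrsim n^{(1-2b)/(2a)}.
\]
For $a=1/3$ and $b=1/10$, this means $\exp(Cn^{2/5})$ refits on samples of size $n^{6/5}$. Third, if $a+b<1/2$ and $a\le1/4$, no budget suffices.

The lower bound rests on a learner with a lock. It answers without using its knowledge of the truth, unless the training sample already shows enough knowledge of the truth to open the lock. Two difficulties arise. The learner must keep its guarantee under every covariate distribution, including those that the statistician designs. Moreover, the real data carry more information about the direction of the bias than the lock is allowed to demand. We resolve both by making the first nuisance a pointwise noisy copy of the second and using the noise as the key. For the upper bound, we let the learner generate its own training labels. A run of length $t$ ends near the truth with probability at least $\exp\{-O(t^{1-2a})\}$. We cannot tell which runs succeeded, but we can balance against all of them.

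The closest positive results are those of \citet{gu2026a}, \citet{gu2026b} and \citet{hu2026}. They improve the product rate and study its optimal replacement when the learners are given as function classes over which one can optimize. We have no class, and our results concern the number of calls. Our correction uses balancing weights in the manner of \citet{hirshberg2021} and \citet{gu2026a}; learning the constraints on a separate part of the sample also appears in \citet{gu2026b}. The self-labelling scheme is the predictive resampling of \citet{fong2023}. The link between cumulative risk and covering goes back to \citet{yang1999}, and \citet{hopkins2022} build covers by running a learner on all labellings of a sample. Limits on budgeted black-box access were studied by \citet{luo2024} for testing algorithmic stability. To our knowledge, no lower bound for DML functionals in the literature allows adaptive refitting.

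Section~\ref{sec:setup} describes the problem and the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:proof} proves them.

\paragraph*{Notation.} We put $[n]=\{1,\dots,n\}$, $\P[f]=\int f\,d\P$ and $\|f\|_\Q^2=\Q[f^2]$. Maximum and minimum are $\vee$ and $\wedge$, and $\ind(\cdot)$ is the indicator. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the fixed constants in the assumptions, and never on $n$, $B$ or $N$.

\section{Setup}\label{sec:setup}

\subsection{Double/debiased machine learning framework}

We observe independent copies $O_1,\dots,O_n$ of $O\sim\P$, with $n$ even. An observation contains a covariate $X$ in an infinite standard Borel space $\cX$. For $j=1,2$, it also contains a binary indicator $D_j$ and the product $D_jY_j$, where $Y_j$ is a binary response. The nuisance functions are
\[
\eta_{0,j}(x)=\P(Y_j=1\mid X=x,\,D_j=1),\qquad j=1,2,
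\]
of which we fix everywhere-defined versions. The target is $\theta_0=\P[\phi(\cdot;\eta_0)]$. Here $\phi(o;\eta)$ is a known function that depends on $\eta=(\eta_1,\eta_2)$ only through its value at the covariate of $o$. A second known function $V(o;\eta)$ of the same kind will describe the bias.

\begin{example}[Expected conditional covariance]\label{ex:cov}
Let $D_1=D_2=1$ and $\theta_0=\E[\mathrm{Cov}(Y_1,Y_2\mid X)]$. Take $\phi=\{Y_1-\eta_1(X)\}\{Y_2-\eta_2(X)\}$ and $V=Y_2-\eta_2(X)$.
\end{example}

\begin{example}[Mean of a potential outcome]\label{ex:ate}
Let $O=(X,D,DY)$, with outcome regression $\mu_0(x)=\P(Y=1\mid X=x,D=1)$ and propensity score $\pi_0(x)=\P(D=1\mid X=x)$. The target is $\theta_0=\E[\mu_0(X)]$, and $\phi=\mu(X)+D\{Y-\mu(X)\}/\pi(X)$. The pair $(D_j,Y_j)$ is $(D,Y)$ for $\mu_0$ and $(1,D)$ for $\pi_0$. Either nuisance may be listed first. Take $V=\{D-\pi(X)\}/\pi(X)$ if $\eta_1=\mu$, and $V=D\{Y-\mu(X)\}/\pi(X)^2$ if $\eta_1=\pi$.
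\end{example}

Fix $\kappa\in(0,1/4]$. A \emph{learner} maps a finite list of pairs in $\cX\times[0,1]$, together with a fresh random seed, to a function from $\cX$ to $[\kappa,1-\kappa]$. It is jointly measurable and returns the constant $1/2$ on the empty list. Let $A_1$ and $A_2$ be the learners for the two nuisances.

Split $[n]$ into two folds $I_1,I_2$ of equal size. Let $\hat\eta_{j,k}$ be the output of $A_j$ on the pairs $(X_i,Y_{ji})$ with $i\notin I_k$ and $D_{ji}=1$, and put $\hat\eta_k=(\hat\eta_{1,k},\hat\eta_{2,k})$. The DML estimator is
\[
\check\theta_0:=\frac1n\sum_{k=1}^2\sum_{i\in I_k}\phi(O_i;\hat\eta_k).
\]
It uses four fits. We compare it with the following class.

\begin{definition}
A \emph{$(B,N)$-procedure} makes at most $B$ calls to $A_1$ or $A_2$, each on a list of length at most $N$, and receives the entire fitted function from each call. The lists and the final output may depend in any measurable way on the data, on earlier answers and on auxiliary randomness. The procedure has no other access to the learners.
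\end{definition}

No limit is placed on other computation, and $B$ or $N$ may be infinite.

\subsection{Bootstrap procedure}\label{sec:procedure}

Let $B\ge4$ and $N\ge n$ be finite. The following $(B,N)$-procedure refits only $A_1$, which will be the faster learner. It uses $\kappa$ and a bound $c_1$ on $|V|$, but not the rates.

\emph{Predictive resampling.} Put $R=\lfloor\sqrt{B-4}\rfloor$ and $T=R\wedge N$. Independently for each $r\in[R]$, start from $f_{r,0}\equiv1/2$ and do the following for $t=1,\dots,T$. Draw $X^*_{r,t}$ uniformly from $X_1,\dots,X_n$. Draw $Y^*_{r,t}$ from the Bernoulli distribution with mean $f_{r,t-1}(X^*_{r,t})$. Let $f_{r,t}$ be the output of $A_1$ on $(X^*_{r,i},Y^*_{r,i})_{i\le t}$.

\emph{Balancing.} Fix a fold $k$. Let $\mathcal D_k$ be the indexed family consisting of $\hat\eta_{1,k}$ and all $f_{r,t}$ with $r\in[R]$, $t\in[T]$. Set $\ell(\hat\eta_{1,k})=0$ and $\ell(f_{r,t})=2\log(rt)$, and for $f,f'\in\mathcal D_k$ define
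\[
\lambda(f,f'):=\frac{c_1}{\kappa}\Big[2\big\{\log n+\ell(f)+\ell(f')\big\}\sum_{i\in I_k}(f-f')^2(X_i)\Big]^{1/2}.
\]
Divide $I_k$ into $H_+$ and $H_-$ by independent fair coin tosses. For each sign $\sigma$, let $(\hat\omega_i)_{i\in H_\sigma}$ minimize $\sum_{i\in H_\sigma}\omega_i^2$ subject to $|\omega_i|\le c_1/\kappa$ and
\begin{equation}\label{eq:balance}
\Big|\sum_{i\in H_\sigma}D_{1i}\,\omega_i\,(f-f')(X_i)-\sum_{i\in H_{-\sigma}}V(O_i;\hat\eta_k)\,(f-f')(X_i)\Big|\le\lambda(f,f')
\quad\text{for all }f,f'\in\mathcal D_k.
\end{equation}
If this convex program is infeasible, set these weights to zero.

\emph{Estimation and reweighting.} For $i\in I_k$, put $\tilde\phi_i:=\phi(O_i;\hat\eta_k)-D_{1i}\hat\omega_i\{Y_{1i}-\hat\eta_{1,k}(X_i)\}$. Given exchangeable weights $W=(W_1,\dots,W_n)$, define
\[
\tilde\theta_0:=\frac1n\sum_{i=1}^n\tilde\phi_i,\qquad
\tilde\theta_0^*:=\frac1n\sum_{i=1}^nW_i\tilde\phi_i.
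\]

\begin{remark}
When $B=4$, all $\hat\omega_i$ vanish. Then $\tilde\theta_0=\check\theta_0$, and $\tilde\theta_0^*$ is the bootstrap of \citet{linhan2026} up to the normalization of the weights within folds.
\end{remark}

\section{Theory}\label{sec:theory}

Fix $c_0\in(0,1/25]$, positive constants $c_1$ and $C_0$, and exponents $0\le b\le a<1/2$ with $a>0$. Write $a_1=a$ and $a_2=b$. The first assumption concerns the data and the score.

\begin{assumption}\label{as:score}
The following hold for all measurable $\eta:\cX\to[\kappa,1-\kappa]^2$.
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item For $j=1,2$, $\eta_{0,j}$ takes values in $[\kappa,1-\kappa]$ and $\P(D_j=1\mid X)\ge\kappa$. Also $\Sigma^2:=\mathrm{Var}\{\phi(O;\eta_0)\}\ge c_0$.
\item $|\phi|\vee|V|\le c_1$, and $\phi(O;\eta)$ is $c_1$-Lipschitz in $\eta(X)$.
\item $\big|\E[V(O;\eta)\mid X]\big|\le c_1|\eta_2(X)-\eta_{0,2}(X)|$, and
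\[
\Big|\P[\phi(\cdot;\eta)]-\theta_0-\E\big[(\eta_{0,1}-\eta_1)(X)\,V(O;\eta)\big]\Big|\le c_1\|\eta_1-\eta_{0,1}\|_\P^2 .
\]
\end{enumerate}
\end{assumption}

In both examples, (ii) and (iii) follow from (i) with $c_1=2\kappa^{-2}$, and we use this value for them. Indeed, the bias $\P[\phi(\cdot;\eta)]-\theta_0$ equals $\P[(\eta_{0,1}-\eta_1)(\eta_{0,2}-\eta_2)]$ in Example~\ref{ex:cov} and $\P[(\mu_0-\mu)(\pi_0-\pi)/\pi]$ in Example~\ref{ex:ate}. The difference in (iii) is then zero, except when $\eta_1=\pi$, where it is $-\P[(\pi_0-\pi)^2(\mu_0-\mu)/\pi^2]$.

The second assumption is all that is known about the learners.

\begin{assumption}\label{as:learner}
For $j=1,2$, every $m\ge1$ and every law $\Q$ on $\cX$,
\[
\E\|A_j(S_m)-\eta_{0,j}\|_\Q^2\le C_0m^{-2a_j},
\]
where $S_m$ consists of $m$ independent pairs with $X\sim\Q$ and $Y\mid X\sim\mathrm{Bernoulli}(\eta_{0,j}(X))$.
\end{assumption}

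Let $\cM$ be the set of triples $(\P,A_1,A_2)$ that satisfy Assumptions~\ref{as:score} and~\ref{as:learner}. It does not depend on $n$.

Assumption~\ref{as:learner} says nothing about a learner that is trained on the wrong responses, as happens in most resampling schemes. One might suspect that a lower bound merely exploits this silence. We therefore prove it over a smaller model. For $\epsilon\in(0,1]$, let $\cM_\epsilon$ consist of the triples in $\cM$ that obey the oracle inequality
\begin{equation}\label{eq:oracle}
\E\|A_j(S_m)-h\|_\Q^2\le(1+\epsilon)\|\eta_{0,j}-h\|_\Q^2+C_0m^{-2a_j}
\end{equation}
for $j=1,2$, all $m\ge1$, and independent pairs from \emph{any} law on $\cX\times[0,1]$. Here $\Q$ and $h$ are the covariate distribution and the regression function of that law. Taking $h=\eta_{0,j}$ gives back Assumption~\ref{as:learner}. Guarantees of this form are common. For instance, if $\eta_{0,j}$ lies in a H\"older ball of smoothness $s$ on $[0,1]^d$, then Lemma~\ref{lem:ew}, applied to a uniform-norm net, gives \eqref{eq:oracle} with $a_j=s/(2s+d)$ and a suitable $C_0$.

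With $N_*$ as in \eqref{eq:Nstar}, define
\[
\rho_n:=n^{-b}N_*^{-a}+\ind(b<a=1/4)\,n^{-1/2}\log n .
\]

\begin{theorem}[Lower bound for adaptive refitting]\label{thm:lower}
Consider Example~\ref{ex:cov}, or Example~\ref{ex:ate} with either order of the nuisances, and fix $\epsilon\in(0,1]$. There is $c'>0$ such that, for all large $n$ and all $B,N\in\mathbb N\cup\{\infty\}$, the following hold.
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item Every estimator $\hat\theta$ computed by a $(B,N)$-procedure satisfies
\[
\sup_{\cM_\epsilon}\E|\hat\theta-\theta_0|\ge c'(n^{-1/2}+\rho_n).
\]
\item Suppose an interval computed by a $(B,N)$-procedure has coverage at least $1-\alpha$ throughout $\cM_\epsilon$. Then, for some triple in $\cM_\epsilon$, its length is at least $c'\rho_n$ with probability at least $1-2\alpha-o(1)$. The $o(1)$ term does not depend on $B$, $N$ or the procedure.
\end{enumerate}
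\end{theorem}

The procedure of Section~\ref{sec:procedure} matches this bound on the larger model $\cM$, and for a general score.

\begin{theorem}[Upper bound]\label{thm:upper}
For any $\phi$ and $V$, all large $n$, and all finite $B\ge4$ and $N\ge n$,
\begin{equation}\label{eq:linear}
\sup_{\cM}\E\Big|\tilde\theta_0-\frac1n\sum_{i=1}^n\phi(O_i;\eta_0)\Big|\lesssim\rho_n+n^{-2a}+n^{-1/2-b}.
\end{equation}
Consequently, $\sup_\cM\E|\tilde\theta_0-\theta_0|\lesssim n^{-1/2}+\rho_n$.
\end{theorem}

Since $N_*$ stops growing at finite values of $B$ and $N$, infinite budgets need no separate treatment.

\begin{corollary}[The value of refitting]\label{cor:main}
In the examples of Theorem~\ref{thm:lower}, let $B=B_n\ge4$ and $N=N_n\ge n$. The minimax risk of $(B,N)$-procedures, over $\cM$ or over $\cM_\epsilon$, is of order $n^{-1/2}+\rho_n$. In particular:
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
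\item If $\log B=O(n^{1-2a})$, or $N=O(n)$, or $a=b$, then the risk is of order $n^{-1/2}+n^{-a-b}$, and $\check\theta_0$ attains it with four fits.
\item If $a+b<1/2$, then the risk is $O(n^{-1/2})$ if and only if $a>1/4$ and both $N/n^{(1-2b)/(2a)}$ and $(\log B)/n^{(1-2a)(1-2b)/(2a)}$ are eventually bounded away from zero.
\item If $B=N=\infty$ and $a\ne1/4$, then the risk is of order $n^{-1/2}+n^{-(a+b-4ab)/(1-2a)}$.
\end{enumerate}
\end{corollary}

For inference, we ask the following of the weights. It is implied by the conditions of \citet{praestgaard1993}, by their Lemma 4.7, and so covers Efron's bootstrap and the Bayesian bootstrap.

\begin{assumption}\label{as:weights}
The vector $W$ is exchangeable, independent of everything else, and satisfies $\sum_iW_i=n$. In probability, $n^{-1}\sum_i(W_i-1)^2\to c_W^2>0$ and $n^{-1/2}\max_i|W_i-1|\to0$.
\end{assumption}

\begin{theorem}[Bootstrap consistency]\label{thm:boot}
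Let $b>0$, and let the finite budgets $B=B_n\ge4$ and $N=N_n\ge n$ satisfy $n^{1/2-b}N_*^{-a}\to0$. Then $\sqrt n(\tilde\theta_0-\theta_0)/\Sigma$ converges in law to $N(0,1)$, uniformly over $\cM$. Under Assumption~\ref{as:weights}, also
\[
\sup_{x\in\mathbb R}\Big|\P_W\big\{\sqrt n\,c_W^{-1}(\tilde\theta_0^*-\tilde\theta_0)\le x\big\}-\P\big\{\sqrt n(\tilde\theta_0-\theta_0)\le x\big\}\Big|\longrightarrow0
\]
in probability, uniformly over $\cM$. Here $\P_W$ integrates over $W$ only.
\end{theorem}

The budget condition is essentially necessary. In the two examples, if $n^{1/2-b}N_*^{-a}\to\infty$, then Theorem~\ref{thm:lower}(ii) rules out uniformly valid intervals of length $O_\P(n^{-1/2})$ at any level above $1/2$.

\begin{remark}[Covariate distributions]\label{rem:design}
Requiring the guarantee for every $\Q$ makes the lower bound stronger. The upper bound uses it only for the empirical covariate distribution and for the laws of $X$ given $D_j=1$. If one can simulate from the true law of $X$, one may draw the $X^*_{r,t}$ from it. Theorems~\ref{thm:upper} and~\ref{thm:boot} then need Assumption~\ref{as:learner} only for that law and the laws of $X$ given $D_j=1$; see the comment after \eqref{eq:chain}.
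\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} describes what follows from the stated guarantees alone. Its hardest learner is tailored to the truth, as are the fixed estimates in structure-agnostic lower bounds. A particular learner with known structure may allow cheaper improvements, and we make no claim about \eqref{eq:oracle} with $\epsilon=0$. Likewise, the role of Theorem~\ref{thm:upper} is to locate the barrier exactly. The budgets at which it improves on DML are superpolynomial.
\end{remark}

\section{Technical details}\label{sec:proof}

\paragraph*{Additional notation.} Let $\Pi$ be a prior on a finite family of functions from $\cX$ to $[0,1]$. Given a list $(x_i,y_i)_{i\le m}$ and $0\le\tau<m$, put
\[
w_\tau(f):=\exp\Big[-\frac12\sum_{i\le\tau}\{y_i-f(x_i)\}^2\Big],\qquad
f^\Pi_\tau:=\frac{\sum_f\Pi(f)w_\tau(f)f}{\sum_f\Pi(f)w_\tau(f)} .
\]
The \emph{exponential weights learner} draws $\tau$ uniformly from $\{0,\dots,m-1\}$ and returns $f^\Pi_\tau$. The prior is uniform unless stated otherwise.

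\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof has seven steps. Steps I and II set up a reduction, Steps III--VI give the term $n^{-b}N_*^{-a}$, and Step VII gives the other two terms. Throughout, $c\in(0,1/40]$ is a sufficiently small constant depending only on $a$, $b$, $\epsilon$ and $C_0$.

\step{I}{A family of laws.} Identify a finite subset of $\cX$ with a cube $\{\pm1\}^M$, and write $\langle u,u'\rangle=2^{-M}\sum_xu(x)u'(x)$. Under the base law $\P_\circ$, the covariate is uniform on the cube, and the two binary variables are fair coins, independent of each other and of $X$.

In Example~\ref{ex:cov}, let $e_j=2Y_j-1$. In Example~\ref{ex:ate}, let $e_j=D(2Y-1)$ for the index of $\mu$, and $e_j=2(1-D)$ for the index of $\pi$; this follows the parametrization of \citet{robins2009}. In all cases $|e_j|\le2$, $\P_\circ[e_j^2]\le2$ and $\P_\circ[e_1e_2]=0$.

Let $u=(u_1,u_2)$ be a pair of odd functions on the cube, bounded by $1/10$ and extended by zero to $\cX$. Then
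\[
p_u:=1+u_1(X)e_1+u_2(X)e_2
\]
is a probability density with respect to $\P_\circ$. Direct calculation gives
\begin{equation}\label{eq:family}
\eta_{0,j}=\Lambda_j\circ u_j,\qquad \theta_0=\theta_\circ+c_\circ\langle u_1,u_2\rangle .
\end{equation}
Here $\Lambda_j(z)=1/\{2(1+z)\}$ for the propensity score and $\Lambda_j(z)=(1+z)/2$ otherwise. The pair $(\theta_\circ,c_\circ)$ is $(0,-1/4)$ in Example~\ref{ex:cov} and $(1/2,1/2)$ in Example~\ref{ex:ate}. For the latter, note that $X$ has density $1+u_j$, where $j$ is the index of $\pi$.

Each $\Lambda_j$ is $1$-Lipschitz on $[-1/10,1/10]$, with values in $[0.45,0.56]$ and $\Lambda_j(0)=1/2$. Assumption~\ref{as:score} holds. In particular, $\Sigma^2\ge0.45^4-400^{-2}>1/25$ in the first example, and $\Sigma^2\ge\P[\mu_0(1-\mu_0)/\pi_0]>1/25$ in the second. By oddness and orthogonality,
\begin{equation}\label{eq:inner}
\P_\circ[p_up_{u'}]=1+\sum_{j=1}^2\P_\circ[e_j^2]\,\langle u_j,u_j'\rangle .
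\end{equation}

\step{II}{Reduction.} We will construct two priors on $\cM_\epsilon$, indexed by $\sigma=\pm1$ and supported on laws from Step I, with three properties.
\begin{enumerate}[itemsep=-.3ex,label=(\alph*)]
\item With prior probability $1-o(1)$, $\sigma\langle u_1,u_2\rangle\ge\Delta$.
\item The mixture law of the data is within $o(1)$ of $\P_\circ^n$ in total variation.
\item There is a pair of \emph{public} learners, depending on neither $u$ nor $\sigma$, such that with probability $1-o(1)$ the procedure receives the same answers from them as from the actual learners, when the seeds are shared.
\end{enumerate}
By (b) and (c), the law of the output under either prior is within $o(1)$ of one common law. By (a), the two priors place $\theta_0$ on opposite sides of $\theta_\circ$, at distance at least $\Delta/4$, with probability $1-o(1)$.

Under the common law, an estimator is weakly on one side of $\theta_\circ$ with probability at least $1/2$. So under one of the priors its error is at least $\Delta/4$ with probability at least $1/2-o(1)$. Similarly, a valid interval meets each of $(-\infty,\theta_\circ-\Delta/4]$ and $[\theta_\circ+\Delta/4,\infty)$ with probability at least $1-\alpha-o(1)$. It therefore meets both with probability at least $1-2\alpha-o(1)$. This proves (i) and (ii) of the theorem with a multiple of $\Delta$ in place of the stated rates.

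\step{III}{The priors, and properties (a) and (b).} Put
\[
K=n^{1-2b},\qquad L=N_*^{1-2a},\qquad M=\lceil e^K\rceil,\qquad s_1=cN_*^{-a},\qquad s_2=cn^{-b}.
\]
Since $n\le N_*\le n^{(1-2b)/(1-2a)}$, we have
\begin{equation}\label{eq:sizes}
n^{1-2a}\le L\le K,\qquad ns_1^2\le c^2L,\qquad ns_2^2=c^2K .
\end{equation}
By the definition of $N_*$, at least one of the following holds, and we fix one:
\[
\text{Case 1: }N\le N_*;\qquad\text{Case 2: }L=K;\qquad\text{Case 3: }\log B\le L .
\]
Let $\gamma=1$ in Cases 1 and 2, and $\gamma=\epsilon/24$ in Case 3.

Call a pair $\{x,-x\}$ a \emph{cell} of the cube. Draw $J$ uniformly from $[M]$. Independently, draw a sign $\xi(x)=\xi(-x)$ with mean $\gamma$ for each of the $2^{M-1}$ cells, independently across cells. Set
\[
v(x)=\xi(x)x_J,\qquad u_1=s_1v,\qquad u_2(x)=\sigma s_2x_J .
\]
Then $\sigma\langle u_1,u_2\rangle$ is $s_1s_2$ times the average of $\xi$. By Hoeffding's inequality, (a) holds with $\Delta=\gamma s_1s_2/2\asymp n^{-b}N_*^{-a}$.

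For (b), let $(J',v',u')$ be an independent copy with the same $\sigma$. The chi-squared divergence of the mixture from $\P_\circ^n$ satisfies $1+\chi^2=\E\{(\P_\circ[p_up_{u'}])^n\}$. Given $J\ne J'$, we have $\langle u_2,u_2'\rangle=0$, while $\langle v,v'\rangle$ is an average of $2^{M-1}$ independent signs and has mean zero. Hence \eqref{eq:inner}, \eqref{eq:sizes} and Hoeffding's lemma give
\[
1+\chi^2\le M^{-1}e^{4c^2K}+\exp\big(4n^2s_1^4/2^M\big)\longrightarrow1 .
\]

\step{IV}{The second learner, and Cases 1 and 2.} We first record a way to verify \eqref{eq:oracle}. Suppose that a learner $A$ always stays within $2s_1$ of $\eta_{0,1}$ in the uniform norm, and that
\begin{equation}\label{eq:regret}
\E\|A(S_m)-h\|_\Q^2\le(1+\epsilon)\|\eta_{0,1}-h\|_\Q^2+16L/m .
\end{equation}
The first property and $(y+z)^2\le(1+\epsilon)y^2+2z^2/\epsilon$ show that $16L/m$ may be replaced by $8s_1^2/\epsilon$. For small $c$,
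\begin{equation}\label{eq:interp}
\frac{8s_1^2}{\epsilon}\wedge\frac{16L}{m}\le\Big(\frac{8s_1^2}{\epsilon}\Big)^{1-2a}\Big(\frac{16L}m\Big)^{2a}\le16\Big(\frac{8c^2}\epsilon\Big)^{1-2a}m^{-2a}\le C_0m^{-2a}.
\end{equation}
So $A$ satisfies \eqref{eq:oracle}. The same argument applies to the second nuisance, with $(b,s_2,K)$ in place of $(a,s_1,L)$.

In all cases, let $A_2$ be exponential weights over the $2M$ functions $\Lambda_2(\pm s_2x_i)$, $i\in[M]$. It is public. Since $2\log(2M)\le6K$, Lemma~\ref{lem:ew} and \eqref{eq:interp} give \eqref{eq:oracle}.

In Case 1, let $A_1$ return $1/2$ on lists of length at most $N_*$, and $\eta_{0,1}$ on longer lists. It satisfies \eqref{eq:oracle}, because $8s_1^2/\epsilon\le C_0m^{-2a}$ for $m\le N_*$. On every permitted call it agrees with the constant learner, so (c) holds.

In Case 2, we have $v(x)=x_J$. Let $A_1$ be exponential weights over the $M$ functions $\Lambda_1(s_1x_i)$. It is public, and it satisfies \eqref{eq:regret} because $L=K$.

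\step{V}{The locked learner for Case 3.} For each odd sign function $v'$ on the cube, let $f_{v'}=\Lambda_1(s_1v')$. Write $f=f_v=\eta_{0,1}$. Consider three priors on this family: the uniform prior $\Pi_0$, the conditional law $\Pi_J$ of $f_v$ given $J$, and
\[
\Pi_+:=\frac{\Pi_J+e^{-3L}\delta_f}{1+e^{-3L}} .
\]
Denote the corresponding aggregates by $f^0_\tau$, $f^J_\tau$ and $f^+_\tau$. On a list of length $m$, the learner $A_1$ draws $\tau$ uniformly from $\{0,\dots,m-1\}$ and computes
\[
z:=\frac{e^{-3L}\,w_\tau(f)}{\sum_{f'}\Pi_J(f')w_\tau(f')} .
\]
If $z\le\gamma$, we say that the lock is \emph{closed}, and $A_1$ returns $f^0_\tau$. Otherwise it returns $f^+_\tau$. We claim that, for every list and every $\tau$,
\begin{equation}\label{eq:pointwise}
|A_1-f^+_\tau|\le4\gamma\,|f^+_\tau-f|\qquad\text{pointwise on }\cX .
\end{equation}

Only a closed lock and a point $x$ of the cube need attention. From $f^+_\tau=(f^J_\tau+zf)/(1+z)$ we get $f^J_\tau-f=(1+z)(f^+_\tau-f)$. The priors $\Pi_0$ and $\Pi_J$, and also the weights $w_\tau$, factorize over cells. Hence $f^0_\tau(x)-f(x)$ and $f^J_\tau(x)-f(x)$ are the same multiple of the respective posterior probabilities of the wrong sign in the cell of $x$. The prior odds in that cell differ by the factor $(1+\gamma)/(1-\gamma)$ or its inverse. The ratio $\vartheta$ of the two posterior probabilities therefore lies between these two numbers. Thus
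\[
f^0_\tau(x)-f^+_\tau(x)=\{\vartheta(1+z)-1\}\{f^+_\tau(x)-f(x)\}.
\]
As $\gamma\le1/5$, we have $1-2\gamma\le\vartheta(1+z)\le(1+\gamma)^2/(1-\gamma)\le1+4\gamma$, which proves \eqref{eq:pointwise}.

Now fix $(J,v)$ and an arbitrary law of the training pairs. Since $\Pi_+(f)\ge1/(1+e^{3L})\ge e^{-4L}$, Lemma~\ref{lem:ew} gives
\[
\E\|f^+_\tau-h\|_\Q^2\le G^2:=\|f-h\|_\Q^2+8L/m .
\]
By \eqref{eq:pointwise} and Minkowski's inequality,
\[
\big(\E\|A_1(S_m)-h\|_\Q^2\big)^{1/2}\le G+4\gamma\big(G+\|f-h\|_\Q\big)\le(1+8\gamma)G .
\]
Because $(1+8\gamma)^2\le1+\epsilon\le2$, this yields \eqref{eq:regret}. The output is always within $2s_1$ of $f$, so \eqref{eq:oracle} follows from Step IV.

\step{VI}{The lock stays closed.} Let the public first learner always return $f^0_\tau$, and run the procedure with the public learners. Let $F$ be the event that $z>\gamma$ for at least one call to the first learner in this public run. Outside $F$, induction over the calls shows that the actual run coincides with the public run. So it remains to prove that $F$ has probability $o(1)$.

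Let $\mathbb P$ be the joint law of $(J,v)$, the data and all seeds. Let $\mathbb P'$ be the same law, except that the observations have density $p_{(0,u_2)}$. Under $\mathbb P'$, the data and seeds are independent of $v$ given $J$. The same is then true of the entire public run. Conditionally on $J$ and on that run, $f$ has law $\Pi_J$, so the variable $z$ of each call has mean exactly $e^{-3L}$. Markov's inequality and a union bound give
\[
\mathbb P'(F)\le Be^{-3L}/\gamma\le e^{-2L}/\gamma .
\]
For one observation,
\[
\P_\circ\Big[\frac{p_u^2}{p_{(0,u_2)}}\Big]=1+s_1^2\,\P_\circ\Big[\frac{e_1^2}{1+u_2e_2}\Big]\le1+3s_1^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sizes},
\[
\mathbb P(F)^2\le e^{3ns_1^2}\,\mathbb P'(F)\le\gamma^{-1}e^{(3c^2-2)L}\le\gamma^{-1}\exp(-n^{1-2a})\longrightarrow0 .
\]
This proves (c). Note that the information $ns_2^2$ in the data about $J$, which may be far larger than $L$, does not enter.

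\step{VII}{The remaining terms.} Suppose $b<a=1/4$. Put $L_l=2^l\sqrt n$ for $l=0,\dots,l_*$, where $l_*\asymp\log n$ is the largest index with $L_{l_*}\le K$. Let the cube have one block of $M_l=\lceil e^{L_l}\rceil$ coordinates for each $l$. Draw $J_l$ uniformly from block $l$, independently over $l$, and set
\[
u_1(x)=c\sum_lL_l^{-1/2}x_{J_l},\qquad u_2(x)=\sigma c\sum_l(L_l/n)^{1/2}x_{J_l}.
\]
Then $|u_1|\le4cn^{-1/4}$, $|u_2|\le4cn^{-b}$, and (a) holds with $\Delta=c^2(l_*+1)n^{-1/2}$. Since $n/L_l\le L_l$, equation \eqref{eq:inner} gives
\[
1+\chi^2\le\prod_l\big(1+M_l^{-1}e^{4c^2L_l}\big)\longrightarrow1,
\]
which is (b).

Let $A_2$ be exponential weights over all candidates for $\eta_{0,2}$, with both signs. The logarithm of their number is at most $5K$, so Step IV applies with $4c$ in place of $c$. On a list of length $m$, let $A_1$ be exponential weights over the candidates for $\eta_{0,1}$ with the sum truncated to $L_l\le c\sqrt m$. The logarithm of their number is at most $4c\sqrt m$, and one of them is uniformly within $4\sqrt c\,m^{-1/4}$ of $\eta_{0,1}$. By Lemma~\ref{lem:ew}, \eqref{eq:oracle} holds with remainder $(8c+32c/\epsilon)m^{-1/2}\le C_0m^{-1/2}$. Both learners are public, so Step II gives the term $n^{-1/2}\log n$.

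Finally, consider the two densities $1\pm cn^{-1/2}e$, with $e=e_1e_2$ in Example~\ref{ex:cov} and $e=D(2Y-1)$ in Example~\ref{ex:ate}. Under each, take both nuisances to be constant on all of $\cX$. Let each learner be exponential weights over its one or two candidates. Then \eqref{eq:oracle} holds as in \eqref{eq:interp}, and the learners are the same under both laws. The targets differ by at least $cn^{-1/2}/2$, while the two laws of the sample are $O(c)$ apart in total variation. Le Cam's two-point bound gives the term $n^{-1/2}$ in (i). Taking the largest of the three bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a fold $k$ and drop its index from $\hat\eta_k$ and its components. Let $\mathbb P_{n,k}$ be the empirical measure of the fold and $\|\cdot\|_k$ its $L^2$ norm. Treating $\hat\eta$ as fixed, define
\[
h:=\eta_{0,1}-\hat\eta_1,\qquad\bar V(x):=\E[V(O;\hat\eta)\mid X=x],\qquad
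\omega_i^\circ:=\frac{\bar V(X_i)}{\P(D_1=1\mid X=X_i)} .
\]
Then
\[
\frac2n\sum_{i\in I_k}\tilde\phi_i-\mathbb P_{n,k}[\phi(\cdot;\eta_0)]=U_1+U_2-U_3-U_4-U_5,
\]
where all sums below are over $I_k$ and
\begin{align*}
U_1&:=(\mathbb P_{n,k}-\P)[\phi(\cdot;\hat\eta)-\phi(\cdot;\eta_0)],&
U_2&:=\P[\phi(\cdot;\hat\eta)]-\theta_0-\P[h\bar V],\\
U_3&:=\frac2n\sum_iD_{1i}\omega_i^\circ h(X_i)-\P[h\bar V],&
U_4&:=\frac2n\sum_iD_{1i}\hat\omega_i\{Y_{1i}-\eta_{0,1}(X_i)\},\\
U_5&:=\frac2n\sum_iD_{1i}(\hat\omega_i-\omega_i^\circ)h(X_i).
\end{align*}

\step{I}{The terms $U_1$, $U_2$ and $U_3$.} The size of the training set of $A_j$ is binomial with mean at least $\kappa n/2$. Given its size, the training set is an independent sample whose covariates have the law of $X$ given $D_j=1$. The law of $X$ has density at most $1/\kappa$ with respect to this law. Assumption~\ref{as:learner} therefore gives
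\begin{equation}\label{eq:pilot}
\E\|\hat\eta_j-\eta_{0,j}\|_\P^2\lesssim n^{-2a_j},\qquad j=1,2 .
\end{equation}
By Assumption~\ref{as:score}, $|\omega_i^\circ|\le c_1/\kappa$ and $\E(\omega_i^\circ)^2\lesssim n^{-2b}$. Given $\hat\eta$, both $U_1$ and $U_3$ are centered averages of independent terms. Hence $\E|U_1|+\E|U_3|\lesssim n^{-1/2-b}$. Assumption~\ref{as:score}(iii) gives $\E|U_2|\lesssim n^{-2a}$.

\step{II}{Feasibility, and the term $U_4$.} Let $\mathcal G$ be generated by all covariates, the observations outside $I_k$, the fits $\hat\eta$, and the predictive resampling. The resampling uses no real responses. So, given $\mathcal G$, the observations in $I_k$ are independent with laws $\P(\cdot\mid X_i)$.

At $\omega=\omega^\circ$, the expression inside the absolute value in \eqref{eq:balance} is $\sum_{i\in I_k}\zeta_i(f-f')(X_i)$, where
\[
\zeta_i:=\ind(i\in H_\sigma)D_{1i}\omega_i^\circ-\ind(i\in H_{-\sigma})V(O_i;\hat\eta).
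\]
Given $\mathcal G$, the $\zeta_i$ are independent, centered and bounded by $c_1/\kappa$. By Hoeffding's inequality, the constraint for $(f,f')$ fails with probability at most $2n^{-1}e^{-\ell(f)-\ell(f')}$. Since $\sum_fe^{-\ell(f)}\le4$, the event $\mathcal E_1$ that $\omega^\circ$ is feasible for both signs has probability at least $1-64/n$. On $\mathcal E_1$ we have $\sum_i\hat\omega_i^2\le\sum_i(\omega_i^\circ)^2$. The weights are always bounded, so
\begin{equation}\label{eq:omega}
\E\Big[\frac2n\sum_{i\in I_k}\hat\omega_i^2\Big]\lesssim n^{-2b}.
\end{equation}
The weights on $H_\sigma$ are determined by $\mathcal G$, the coin tosses, $(D_{1i})_{i\in H_\sigma}$ and $(O_i)_{i\in H_{-\sigma}}$. Given these, the variables $D_{1i}\{Y_{1i}-\eta_{0,1}(X_i)\}$, $i\in H_\sigma$, are independent, centered and bounded by one. Treating the two signs separately, we obtain $\E|U_4|\lesssim n^{-1/2-b}$ from \eqref{eq:omega}.

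\step{III}{The refits contain a chain of approximations.} Let $C_1$ be the constant in Lemma~\ref{lem:run}. For $l\ge0$, put
\[
t_l:=2^ln,\qquad R_l:=\big\lceil8\exp(C_1t_l^{1-2a})\log n\big\rceil .
\]
There is a constant $C_2$ with $\log R_l\le C_2t_l^{1-2a}$. Choose $c_2\in(0,1]$ with $C_2c_2^{1-2a}\le1/3$. Let $\bar l\ge0$ be the largest index with $t_{\bar l}\le n\vee c_2N_*$. Then $t_{\bar l}\asymp N_*$ and $\bar l\lesssim\log n$.

If $\bar l\ge1$, then $N_*>n$, and so $N\ge N_*$ and $\log B\ge N_*^{1-2a}\ge n^{1-2a}$. For large $n$ and $l\in[\bar l]$, it follows that
\[
R_l\le B^{1/3}\le R,\qquad t_l\le N\wedge(\log B)^{1/(1-2a)}\le T .
\]
Apply Lemma~\ref{lem:run} conditionally on the covariates, with $\Q$ their empirical distribution. For each $l\in[\bar l]$, with probability at least $1-n^{-2}$, some $r\le R_l$ satisfies $\|f_{r,t_l}-\eta_{0,1}\|_\Q^2\le2C_0t_l^{-2a}$. Let $\mathcal E_2$ be the event that this happens for all $l\in[\bar l]$. Its complement has probability $O(1/n)$.

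On $\mathcal E_2$, let $g_l=f_{r,t_l}$ for the smallest such $r$, and put $g_0=\hat\eta_1$. Since $\|\cdot\|_k^2\le2\|\cdot\|_\Q^2$, and by \eqref{eq:pilot} for $l=0$,
\begin{equation}\label{eq:chain}
\E\big[\|g_l-\eta_{0,1}\|_k^2\,\ind(\mathcal E_2)\big]\lesssim t_l^{-2a},\qquad
\log n+\ell(g_l)\lesssim t_l^{1-2a},\qquad0\le l\le\bar l .
\end{equation}
In the variant of Remark~\ref{rem:design}, $\Q$ is the true law of $X$ and the $g_l$ with $l\ge1$ are independent of the data, so \eqref{eq:chain} again holds. Nothing else in the proof depends on the choice of $\Q$.

\step{IV}{The term $U_5$.} Since $U_5$ is bounded, the complement of $\mathcal E_1\cap\mathcal E_2$ contributes $O(1/n)$. On $\mathcal E_1\cap\mathcal E_2$, write
\[
h=(\eta_{0,1}-g_{\bar l})+\sum_{l=1}^{\bar l}(g_l-g_{l-1}).
\]
Both $\hat\omega$ and $\omega^\circ$ satisfy \eqref{eq:balance}, for both signs. Use this for each difference $g_l-g_{l-1}$, and the Cauchy--Schwarz inequality for the first term, to get
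\[
|U_5|\le2\|\eta_{0,1}-g_{\bar l}\|_k\Big\{\frac2n\sum_i(\omega_i^\circ)^2\Big\}^{1/2}+\frac8n\sum_{l=1}^{\bar l}\lambda(g_l,g_{l-1}).
\]
Taking expectations and applying \eqref{eq:chain},
\[
\E|U_5|\lesssim n^{-b}N_*^{-a}+n^{-1/2}\sum_{l=1}^{\bar l}t_l^{1/2-2a}+n^{-1}.
\]
If $a>1/4$, the middle term is $O(n^{-2a})$. If $a=1/4$, it equals $\bar l\,n^{-1/2}$, and $\bar l=0$ when $b=a$. If $a<1/4$, it is at most a constant times
\begin{equation}\label{eq:last}
n^{-1/2}N_*^{1/2-2a}=N_*^{-a}\big(N_*^{1-2a}/n\big)^{1/2}\le n^{-b}N_*^{-a}.
\end{equation}
Averaging over the two folds proves \eqref{eq:linear}.

For the risk bound, note that $n^{-2a}\le n^{-1/2}$ if $a\ge1/4$. If $a<1/4$, then $n^{-2a}\le n^{-1/2}N_*^{1/2-2a}\le\rho_n$ by \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first claim combines the two theorems with $\cM_\epsilon\subseteq\cM$. In (i), $N_*$ is of order $n$, and the logarithmic term is dominated by $n^{-a-b}$. For (ii), $n^{-b}N_*^{-a}=O(n^{-1/2})$ means that $N_*$ is at least of order $n^{(1-2b)/(2a)}$. This is of larger order than $n$, so the requirement falls on each entry of the minimum in \eqref{eq:Nstar}. The third entry meets it exactly when $a\ge1/4$. The value $a=1/4$ is excluded by the logarithmic term, since then $b<a$. For (iii), substitute $N_*=n^{(1-2b)/(1-2a)}$.
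\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Since $N_*\le n^{(1-2b)/(1-2a)}$, the budget condition forces $a>1/4$. The right side of \eqref{eq:linear} is therefore $o(n^{-1/2})$. The first claim follows from the Berry--Esseen theorem, because $\phi$ is bounded and $\Sigma^2\ge c_0$.

The $\tilde\phi_i$ are uniformly bounded. By \eqref{eq:pilot} and \eqref{eq:omega}, $\E[n^{-1}\sum_i\{\tilde\phi_i-\phi(O_i;\eta_0)\}^2]\lesssim n^{-2b}$. Hence $n^{-1}\sum_i(\tilde\phi_i-\tilde\theta_0)^2-\Sigma^2\to0$ in probability, uniformly over $\cM$. Also
\[
\sqrt n(\tilde\theta_0^*-\tilde\theta_0)=\sum_i\frac{W_i-1}{\sqrt n}\,(\tilde\phi_i-\tilde\theta_0).
\]
By exchangeability, we may apply an independent uniform permutation to $W$. Condition on everything except that permutation, and apply Lemma~\ref{lem:perm}. The variance there is $c_W^2\Sigma^2+o_\P(1)$ and the error bound is $o_\P(1)$, by Assumption~\ref{as:weights}. Integrating over $W$ shows that the bootstrap law is within $o_\P(1)$ of $N(0,c_W^2\Sigma^2)$ in Kolmogorov distance, uniformly over $\cM$. Together with the first claim, this finishes the proof.
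\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is the standard risk bound for exponential weights; see \citet[Chapter 3]{cesa2006}.

\begin{lemma}\label{lem:ew}
Let the training pairs be independent draws from any law on $\cX\times[0,1]$, with covariate distribution $\Q$ and regression function $h$. For every $f$ in the support of $\Pi$, the exponential weights learner satisfies
\[
\E\|f^\Pi_\tau-h\|_\Q^2\le\|f-h\|_\Q^2+\frac{2\log\{1/\Pi(f)\}}m .
\]
\end{lemma}

\begin{proof}
Let $Z_\tau=\sum_{f'}\Pi(f')w_\tau(f')$. The map $p\mapsto\exp\{-(y-p)^2/2\}$ is concave on $[0,1]$, so $Z_{\tau+1}/Z_\tau\le\exp[-\{y_{\tau+1}-f^\Pi_\tau(x_{\tau+1})\}^2/2]$. Multiplying over $\tau$ and using $Z_m\ge\Pi(f)w_m(f)$ gives
\[
\sum_{\tau=0}^{m-1}\{y_{\tau+1}-f^\Pi_\tau(x_{\tau+1})\}^2\le\sum_{i=1}^m\{y_i-f(x_i)\}^2+2\log\{1/\Pi(f)\}.
\]
Take expectations, cancel the noise variance, and divide by $m$.
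\end{proof}

\begin{lemma}[A self-labelled run can reach the truth]\label{lem:run}
Let $A_1$ satisfy Assumption~\ref{as:learner}. Let $f_0,f_1,\dots$ be one run of predictive resampling, with covariates drawn from any law $\Q$. There is $C_1$, depending only on $a$, $\kappa$ and $C_0$, such that for all $t\ge1$ the event
\[
\mathcal A_t:=\big\{\|f_t-\eta_{0,1}\|_\Q^2\le2C_0t^{-2a}\big\}
\]
has probability at least $\frac14\exp(-C_1t^{1-2a})$.
\end{lemma}

\begin{proof}
Let $\mathbb P^*$ be the law of the first $t$ covariates, labels and seeds. Let $\mathbb P^\dagger$ be their law when the labels are instead drawn with mean $\eta_{0,1}$. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/\{q(1-q)\}$. By the chain rule and Assumption~\ref{as:learner},
\[
\mathrm{KL}(\mathbb P^\dagger\,\|\,\mathbb P^*)\le\frac1{\kappa(1-\kappa)}\sum_{i=0}^{t-1}\E^\dagger\|f_i-\eta_{0,1}\|_\Q^2
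\le\frac{1+C_0\sum_{i=1}^{t-1}i^{-2a}}{\kappa(1-\kappa)}\le\frac{C_1}2t^{1-2a}.
\]
Markov's inequality gives $\mathbb P^\dagger(\mathcal A_t)\ge1/2$. By the data processing inequality,
\[
\mathrm{KL}(\mathbb P^\dagger\,\|\,\mathbb P^*)\ge\tfrac12\log\{1/\mathbb P^*(\mathcal A_t)\}-\log2 .
\]
Combining the two bounds proves the lemma.
\end{proof}

The last lemma is the theorem of \citet{bolthausen1984} for the array $(y_iz_j)$, with the sum of cubes bounded by the largest entry times the sum of squares.

\begin{lemma}\label{lem:perm}
Let $y,z\in\mathbb R^n$ each sum to zero, and suppose $\varsigma^2:=(n-1)^{-1}\sum_iy_i^2\sum_iz_i^2>0$. For a uniform permutation $\varpi$ of $[n]$, the Kolmogorov distance between the law of $\sum_iy_{\varpi(i)}z_i$ and $N(0,\varsigma^2)$ is at most an absolute constant times $\max_i|y_i|\max_i|z_i|/\varsigma$.
\end{lemma}

\end{document}
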